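\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mU}{\mathbb{U}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\allowdisplaybreaks

\begin{document}

\title[Filter convergence for multiscale systems]{A short proof of filter
convergence for dissipative multiscale systems with correlated L\'evy noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Qiao's convergence theorems for slow-fast jump
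diffusions observed in correlated noise. The slow coefficients are bounded
and Lipschitz, and the fast equation is strictly dissipative. First, Doob's
inequality shows that the slow part is within $O(\e\log(1/\e))$ of the
homogenized system in the uniform mean square sense. Then one identity for
conditional expectations gives $L^1$ convergence of the filters, for
observations both without and with jumps. Here the sensor function is bounded
and continuous, and the jump intensity is continuous in the state, bounded
away from zero and square-integrably close to one. Continuity is not listed
in the original statements, and we show that it cannot be omitted.
\end{abstract}

\maketitle

\section{Introduction}

When a signal has a slow and a fast part and only the slow part is to be
estimated, one would like to filter the lower dimensional homogenized system
instead. Qiao \cite{Q} studied this replacement for jump diffusions whose
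noise is correlated with that of the observation. The purpose of this paper
is to prove the convergence theorems of \cite{Q} by a much shorter argument.

Fix $T>0$ and a filtered probability space $(\Omega,\sF,\{\sF_t\},\mP)$
satisfying the usual conditions. The signal takes values in
$\mR^n\times\mR^m$, starts from $(x_0,z_0)$ and solves
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dif X^\e_t&=b_1(X^\e_t,Z^\e_t)\dif t+\sigma_1(X^\e_t)\dif V_t
 +\int_{\mU_1}f_1(X^\e_{t-},u)\tilde N_1(\dif t,\dif u),\\
\dif Z^\e_t&=\frac1\e b_2(X^\e_t,Z^\e_t)\dif t
 +\frac1{\sqrt\e}\sigma_2(X^\e_t,Z^\e_t)\dif W_t\\
 &\qquad+\int_{\mU_2}f_2(X^\e_{t-},Z^\e_{t-},u)\tilde N^\e_2(\dif t,\dif u).
\end{aligned}\right.
\end{equation}
Here $V,W$ are $\sF_t$-Brownian motions, and $\tilde N_1,\tilde N_2^\e$ are
compensated $\sF_t$-Poisson random measures with $\sigma$-finite
characteristic measures $\nu_1$ and $\nu_2/\e$. These four noises are
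independent. Let $A$ be a matrix with $AA'=I_d$, so that $U:=AV$ is a
$d$-dimensional Brownian motion. In the \emph{correlated sensor noise model}
one observes
\begin{equation}\label{obs1}
Y^\e_t=\int_0^th(X^\e_s)\dif s+U_t,
\end{equation}
and in the \emph{correlated noise model} one observes
\begin{equation}\label{obs2}
\check Y^\e_t=Y^\e_t+\int_0^t\!\!\int_{\mU_3}f_3(s,u)\tilde N_\lambda(\dif s,\dif u)
+\int_0^t\!\!\int_{\mU\setminus\mU_3}g_3(s,u)N_\lambda(\dif s,\dif u).
\end{equation}
In \eqref{obs2}, $N_\lambda$ is the counting measure of a point process on
$\mU$ with compensator $\lambda(t,X^\e_{t-},u)\dif t\,\nu_3(\dif u)$, and
$\tilde N_\lambda$ is the compensated measure. We take $0<\lambda\le1$ and
$\nu_3$ $\sigma$-finite with $\nu_3(\mU\setminus\mU_3)<\infty$. All
coefficients are measurable. To recover the two systems of \cite{Q}, let our
$V$ be the pair $(V,B)$ used there. The first system has slow diffusion
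matrix $(\sigma_1,0)$ and $A=(\sigma_3,\sigma_4)$. The second has slow
diffusion matrix $(\check\sigma_1,\check\sigma_0)$ and $A=(I_d,0)$.

We prove three results. If the slow coefficients are bounded and Lipschitz
and the fast equation is strictly dissipative (Assumptions \ref{A1} and
\ref{A2}), the homogenized process $X^0$ satisfies
$\mE\sup_{t\le T}|X^\e_t-X^0_t|^2=O(\e\log(1/\e))$. This is Theorem
\ref{ave}, which contains \cite[Theorems 2.2 and 4.1]{Q}, where the rate is
$\e^{1/3}$. If moreover $h$ is bounded and continuous, the difference of the
true and the homogenized filter for \eqref{obs1} tends to zero in $L^1$. This
is Theorem \ref{fil1}, corresponding to \cite[Theorem 3.2]{Q}. The same holds
for \eqref{obs2} if, in addition, $\lambda$ is continuous in $x$ and
$\lambda,f_3$ obey the bounds imposed in \cite{Q} (Assumption \ref{A4}). This
is Theorem \ref{fil2}, corresponding to \cite[Theorems 4.3 and 4.6]{Q}, the
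latter of which asserts only weak convergence.

Our hypotheses differ from those printed in \cite{Q} in two ways. We drop
ellipticity, a tightness assumption, and two growth conditions on $b_2$ which
contradict each other (Remark \ref{hyp}). We add the continuity of $h$ and
$\lambda$ in $x$. That of $h$ is used tacitly in the proof of
\cite[Theorem 3.2]{Q}. For merely measurable $h$ or $\lambda$ the filters need
not converge, whichever of the two growth conditions is kept (Example
\ref{ex}).

Let us compare the method with earlier ones. Convergence of multiscale filters
is often proved through tightness and uniqueness for a limiting filter
equation \cite{Ku,Q0,BNP1}, and \cite{Q} treats \eqref{obs2} in this way. For
\eqref{obs1}, \cite{Q} estimates the two unnormalized filters and negative
moments of their mass. Rates for diffusions with smooth coefficients are
obtained in \cite{INPY,BNP2} from backward doubly stochastic equations; those
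papers allow $h$ and $\sigma_1$ to depend on the fast variable, which we do
not. Our proof uses none of these tools. The homogenized filter is a
conditional expectation weighted by the \emph{quotient} $L$ of two
likelihoods, and all we need is $\mE\log L$, which is explicit. For the
averaging step, we sample the drift error along an arithmetic progression of
times, where it is almost a martingale difference sequence. This replaces the
covariance computation of \cite{Q}. It also needs no Poisson equation, a
method that removes the logarithm when the coefficients are smoother
\cite{SSWX,KM}.

The ingredients are classical. Freezing the slow variable is due to
Khasminskii \cite{Kh}, and the coupling in Subsection \ref{fast} is standard
(cf.\ \cite{SSWX}). Subtracting lagged conditional means to obtain a maximal
inequality is familiar from mixingale theory \cite{Mc} and stochastic sewing
\cite{Le}. The benefit of keeping one martingale over the whole interval is
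pointed out in \cite[Remark 4.1]{KM}. Lemma \ref{key} combines a Pinsker-type
bound with a known kind of inequality for conditional expectations under two
measures; see \cite{CP,CFN}. Total variation was applied to filter convergence
in \cite{KLS}, and relative entropy to filter errors in \cite{COC}. A
homogenized filter is written as a conditional law under a changed measure in
\cite[Lemma 2.1]{BNP2}. Our contribution is to combine these ideas into a
direct proof for both models.

Section \ref{s2} treats the signal. Sections \ref{s3} and \ref{s4} treat the
observations \eqref{obs1} and \eqref{obs2}, and Section \ref{s5} concludes.

Constants $C$ may vary from line to line, but never depend on $\e$, on the lag
$\delta$ or on the test function. We write $\|\cdot\|_2$ for the norm of
$L^2(\mP)$, $\|\cdot\|$ for the Hilbert--Schmidt norm, and
$\|\phi\|_{BL}=\|\phi\|_\infty+\mathrm{Lip}(\phi)$.

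\section{Convergence of the slow part}\label{s2}

In this section we construct the homogenized process and estimate its distance
from $X^\e$.

\subsection{The slow-fast system}

We regard $f_i$ as a function of the state with values in
$L^2(\mU_i,\nu_i)$, whose norm is written $\|\cdot\|_{\nu_i}$.

\begin{assumption}\label{A1}
$b_1,\sigma_1,f_1$ are bounded and Lipschitz.
\end{assumption}

\begin{assumption}\label{A2}
$b_2$ is continuous, $\sigma_2,f_2$ are Lipschitz, and there are $M,K>0$ such
that for all $x,x',z,z'$,
\begin{multline}\label{dis}
2\langle z-z',b_2(x,z)-b_2(x',z')\rangle+\|\sigma_2(x,z)-\sigma_2(x',z')\|^2\\
+\|f_2(x,z)-f_2(x',z')\|_{\nu_2}^2\le-M|z-z'|^2+K|x-x'|^2.
\end{multline}
\end{assumption}

Put $(x',z')=(0,0)$ in \eqref{dis}. The terms involving the coefficients at
the origin are $O(1+|x|+|z|)$, so
\begin{equation}\label{coe}
2\langle z,b_2(x,z)\rangle+\|\sigma_2(x,z)\|^2+\|f_2(x,z)\|_{\nu_2}^2
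\le-\tfrac M2|z|^2+C(1+|x|^2).
\end{equation}
A jump SDE with continuous coefficients satisfying one-sided Lipschitz and
growth bounds of this form, with constants of either sign, has a unique strong
solution \cite{GK}. This covers \eqref{sys} and the equations solved below.

\begin{remark}\label{hyp}
The hypotheses of \cite{Q} include Assumption \ref{A1} and imply Assumption
\ref{A2}. In the notation used there, take
$K=L_{b_2}+2L_{\sigma_2}^2+2\int L^2\dif\nu_2$ and $M=2\bar L_{b_2}-K$, which
is assumed positive. That paper also requires both
\begin{equation}\label{bad}
|b_2(x,z)|\le C(1+|x|+|z|)\quad\text{and}\quad
2\langle z,b_2(x,z)\rangle\le-\alpha_2(x)|z|^r+\alpha_3(x)
\end{equation}
with $r>2$ and $\alpha_2>0$. These are incompatible as $|z|\to\infty$. We use
neither.
\end{remark}

\subsection{The fast equation}\label{fast}

By the fast equation \emph{with input} $\xi$ we mean the second equation of
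\eqref{sys} with an adapted c\`adl\`ag process $\xi$ in place of $X^\e$.

\begin{lemma}\label{cou}
Let Assumption \ref{A2} hold, and let $Z,Z'$ solve the fast equation on an
interval $[s,t]$ with the same noise and with inputs $\xi,\xi'$. Then, with
$C$ independent of $s,t$,
\begin{align}
\mE|Z_t-Z'_t|^2&\le e^{-M(t-s)/\e}\,\mE|Z_s-Z'_s|^2
 +C\sup_{s\le r\le t}\mE|\xi_r-\xi'_r|^2,\label{c1}\\
\mE|Z_t|^2&\le\mE|Z_s|^2+C\Big(1+\sup_{s\le r\le t}\mE|\xi_r|^2\Big).\label{c2}
\end{align}
\end{lemma}

\begin{proof}
By It\^o's formula and \eqref{dis}, $e^{M(t-s)/\e}|Z_t-Z'_t|^2$ is at most
\[
|Z_s-Z'_s|^2+\frac K\e\int_s^te^{M(r-s)/\e}|\xi_r-\xi'_r|^2\dif r
\]
plus a local martingale vanishing at time $s$. Localization and Fatou's lemma
give \eqref{c1}. The same argument for $e^{M(t-s)/(2\e)}|Z_t|^2$, with
\eqref{coe}, gives \eqref{c2}.
\end{proof}

Let $P^x_t$ be the Markov semigroup of the fast equation with $\e=1$ and
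constant input $x$. Let $\cW$ be the quadratic Wasserstein distance, a
complete metric on the laws on $\mR^m$ with finite second moment. By Lemma
\ref{cou}, $P^x_t$ preserves this space and
\[
\cW(\mu P^x_t,\mu'P^{x'}_t)^2\le e^{-Mt}\cW(\mu,\mu')^2+C|x-x'|^2 .
\]
Thus the commuting strict contractions $P^x_t$, $t>0$, have a common fixed
point $\bar p_x$. Taking $\mu=\bar p_x$, $\mu'=\bar p_{x'}$ and $t\to\infty$
gives the first of the bounds
\begin{equation}\label{erg}
\cW(\bar p_x,\bar p_{x'})\le C|x-x'|,\qquad
\cW(P^x_t(z,\cdot),\bar p_x)\le Ce^{-Mt/2}(1+|x|+|z|).
\end{equation}
The second holds at $t=0$ by the first with $x'=0$, and then for all $t$ by
contraction. It shows that $\bar p_x$ is the only invariant probability
measure of $P^x_t$.

\subsection{The homogenized equation}

The function $\bar b_1(x):=\int b_1(x,z)\bar p_x(\dif z)$ is bounded, and it
is Lipschitz by \eqref{erg}. Define $X^0$ by $X^0_0=x_0$ and
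\begin{equation}\label{hom}
\dif X^0_t=\bar b_1(X^0_t)\dif t+\sigma_1(X^0_t)\dif V_t
+\int_{\mU_1}f_1(X^0_{t-},u)\tilde N_1(\dif t,\dif u).
\end{equation}

\begin{theorem}\label{ave}
Under Assumptions \ref{A1} and \ref{A2}, for all $\e,\delta>0$,
\begin{equation}\label{rate}
\mE\sup_{t\le T}|X^\e_t-X^0_t|^2\le C\big(\delta+e^{-M\delta/\e}\big).
\end{equation}
In particular, the left side is at most $C(\delta+\e/\delta)$, and at most
$C\e\log(1/\e)$ for $\e\le1/2$.
\end{theorem}

\begin{proof}
Put $g(x,z)=b_1(x,z)-\bar b_1(x)$, a bounded Lipschitz function, and set
$G_t=g(X^\e_t,Z^\e_t)$ and $\eta=(\delta+e^{-M\delta/\e})^{1/2}$. We claim
that
\begin{equation}\label{claim}
\Big\|\sup_{t\le T}\Big|\int_0^tG_r\dif r\Big|\Big\|_2\le C\eta.
\end{equation}
Since $G$ is bounded, we may assume $\delta\le T$.

First we predict $G$ a time $\delta$ ahead. The slow coefficients are bounded,
so $\mE|X^\e_t-X^\e_s|^2\le C|t-s|$. By \eqref{c2}, the second moments of
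$X^\e_t$ and $Z^\e_t$ are then bounded uniformly in $\e$ and $t\le T$. Fix
$s\le T-\delta$, and let $\hat Z$ solve the fast equation on $[s,s+\delta]$
with constant input $X^\e_s$ and $\hat Z_s=Z^\e_s$. By \eqref{c1},
\[
\|G_{s+\delta}-g(X^\e_s,\hat Z_{s+\delta})\|_2\le C\sqrt\delta .
\]
Given $\sF_s$, the law of $\hat Z_{s+\delta}$ is $P^x_{\delta/\e}(z,\cdot)$
at $(x,z)=(X^\e_s,Z^\e_s)$, by scaling of time. As $g(x,\cdot)$ has mean zero
under $\bar p_x$, \eqref{erg} bounds
$|\mE[g(X^\e_s,\hat Z_{s+\delta})|\sF_s]|$ by
$Ce^{-M\delta/(2\e)}(1+|X^\e_s|+|Z^\e_s|)$. Hence
\begin{equation}\label{lag}
\big\|\mE[G_{s+\delta}|\sF_s]\big\|_2\le C\eta .
\end{equation}

Next, for $a\in[0,\delta)$ put $t_k=a+k\delta$, $k\ge0$, and
$S_a(t)=\sum_{t_k\le t}G_{t_k}$. Then
\[
\int_0^tG_r\dif r=\int_0^\delta S_a(t)\dif a .
\]
Apart from the bounded term $G_{t_0}$, the sum has at most $T/\delta$ terms.
Each is the sum of the bounded martingale difference
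$G_{t_k}-\mE[G_{t_k}|\sF_{t_{k-1}}]$ and a conditional mean to which
\eqref{lag} applies. By Doob's inequality,
\[
\Big\|\sup_{t\le T}|S_a(t)|\Big\|_2
\le C\Big(1+\sqrt{T/\delta}+\eta\,T/\delta\Big)\le C\eta/\delta .
\]
Integrating in $a$ proves \eqref{claim}.

Finally, subtract \eqref{hom} from \eqref{sys}. The drift of $X^\e-X^0$ is
$G_t+\bar b_1(X^\e_t)-\bar b_1(X^0_t)$. By \eqref{claim}, Doob's inequality
and the Lipschitz bounds, the finite quantity
$D(t)=\mE\sup_{r\le t}|X^\e_r-X^0_r|^2$ satisfies
$D(t)\le C\eta^2+C\int_0^tD(r)\dif r$. Gronwall's lemma gives \eqref{rate}.
For the last assertions, use $e^{-y}\le1/y$ or take
$\delta=M^{-1}\e\log(1/\e)$.
\end{proof}

The paths of $X^0$ are bounded on $[0,T]$, and continuous functions are
uniformly continuous on compact sets. So Theorem \ref{ave} and bounded
convergence give, for every bounded continuous $\psi$,
\begin{equation}\label{cont}
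\lim_{\e\to0}\mE\sup_{t\le T}|\psi(X^\e_t)-\psi(X^0_t)|^2=0.
\end{equation}

\section{Convergence of the filters with correlated sensor noises}\label{s3}

In this section the observation is \eqref{obs1}.

\subsection{The filtering problems}

\begin{assumption}\label{A3}
$h$ is bounded and continuous.
\end{assumption}

For $i\in\{\e,0\}$ write $h^i_s=h(X^i_s)$ and
\[
\gamma^i_t=\exp\Big\{\int_0^th^i_s\cdot\dif Y^\e_s
-\frac12\int_0^t|h^i_s|^2\dif s\Big\}.
\]
Then $1/\gamma^\e$ is the exponential martingale of $-\int h^\e\cdot\dif U$,
and $\dif\mP^\e=(\gamma^\e_T)^{-1}\dif\mP$ is a probability measure. Let
$\sF^{Y^\e}_t$ be the completed filtration of $Y^\e$. As in \cite{Q}, the true
and the homogenized filter are
\begin{equation}\label{def}
\pi^\e_t(\phi)=\mE[\phi(X^\e_t)|\sF^{Y^\e}_t],\qquad
\pi^0_t(\phi)=\frac{\mE^{\mP^\e}[\phi(X^0_t)\gamma^0_t|\sF^{Y^\e}_t]}
{\mE^{\mP^\e}[\gamma^0_t|\sF^{Y^\e}_t]} .
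\end{equation}

\subsection{Comparison of $\pi^\e_t$ and $\pi^0_t$}

The next lemma serves for both models.

\begin{lemma}\label{key}
Let $\sG\subset\sF$ be a $\sigma$-field, let $F,F'$ be bounded random
variables, and let $L>0$ satisfy $\mE L\le1$ and $\mE|\log L|<\infty$. Put
$R=\mE[F'L|\sG]/\mE[L|\sG]$. Then
\begin{gather}
\big|\mE[F|\sG]-R\big|\le
\mE\big[\,|F-F'|+2\|F'\|_\infty|1-L|\,\big|\,\sG\big],\label{k1}\\
\mE|1-L|\le2(-\mE\log L)^{1/2}.\label{k2}
\end{gather}
\end{lemma}

\begin{proof}
We have $|R|\le\|F'\|_\infty$ and $\mE[(F'-R)L|\sG]=0$. Therefore
\[
\mE[F|\sG]-R=\mE\big[F-F'+(F'-R)(1-L)\,\big|\,\sG\big],
\]
which gives \eqref{k1}. Since $\mE L\le1$ and $1-y\le-\log y$,
\[
\mE(1-\sqrt L)^2\le2\,\mE(1-\sqrt L)\le-\mE\log L .
\]
Now \eqref{k2} follows from the Cauchy--Schwarz inequality and
$\|1+\sqrt L\|_2\le2$.
\end{proof}

\begin{theorem}\label{fil1}
Under Assumptions \ref{A1}--\ref{A3}, for every bounded continuous $\phi$,
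\[
\lim_{\e\to0}\sup_{t\le T}\mE|\pi^\e_t(\phi)-\pi^0_t(\phi)|=0 .
\]
If $h$ and $\phi$ are also Lipschitz, the supremum is at most
$C\|\phi\|_{BL}\sqrt{\e\log(1/\e)}$ for $\e\le1/2$.
\end{theorem}

\begin{proof}
Put $L_t=\gamma^0_t/\gamma^\e_t$. The density of $\mP^\e$ on $\sF_t$ is
$1/\gamma^\e_t$, so Bayes' formula turns \eqref{def} into
\begin{equation}\label{bayes}
\pi^0_t(\phi)=\frac{\mE[\phi(X^0_t)L_t|\sF^{Y^\e}_t]}{\mE[L_t|\sF^{Y^\e}_t]} .
\end{equation}
Substituting $\dif Y^\e_s=h^\e_s\dif s+\dif U_s$, we find
\[
\log L_t=\int_0^t(h^0_s-h^\e_s)\cdot\dif U_s
-\frac12\int_0^t|h^0_s-h^\e_s|^2\dif s .
\]
Thus $\mE L_t=1$ and $-\mE\log L_t=\frac12\mE\int_0^t|h^0_s-h^\e_s|^2\dif s$.
By Lemma \ref{key},
\begin{equation}\label{main}
\mE|\pi^\e_t(\phi)-\pi^0_t(\phi)|\le\mE|\phi(X^\e_t)-\phi(X^0_t)|
+4\|\phi\|_\infty(-\mE\log L_t)^{1/2}.
\end{equation}
Both terms tend to zero uniformly in $t$ by \eqref{cont}. In the Lipschitz
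case Theorem \ref{ave} gives the rate.
\end{proof}

\section{Convergence of the filters with correlated noises}\label{s4}

In this section the observation is \eqref{obs2}. Only the formula for $L_t$
changes.

\subsection{The filtering problems}

\begin{assumption}\label{A4}
$\int_0^T\!\int_{\mU_3}|f_3|^2\dif\nu_3\dif s<\infty$. For $u\in\mU_3$ the
function $\lambda(t,x,u)$ is continuous in $x$, and there are a constant $c$
and a function $\ell$ with
\[
0<c\le\ell(u)\le\lambda(t,x,u)\le1,\qquad
\int_{\mU_3}(1-\ell)^2\dif\nu_3<\infty .
\]
\end{assumption}

Apart from continuity, this follows from \cite[Assumption 5]{Q}. For
$i\in\{\e,0\}$ write $\lambda^i=\lambda(s,X^i_{s-},u)$, and let $\iint$ denote
integration over $(0,t]\times\mU_3$. The likelihoods are
\[
\Gamma^i_t=\gamma^i_t\exp\Big\{\iint\log\lambda^i\,\dif\tilde N_\lambda
+\iint(\lambda^\e\log\lambda^i+1-\lambda^i)\,\dif\nu_3\dif s\Big\}.
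\]
The two integrands are $O(1-\ell)$ and $O((1-\ell)^2)$, so both integrals
exist. The exponent is the expression
$\iint\log\lambda^i\,\dif N_\lambda+\iint(1-\lambda^i)\dif\nu_3\dif s$ of
\cite{Q}, written in compensated form because those two terms need not
converge separately.

For predictable $k$ and $q$, with $k$ bounded, $q\ge c$ and
$|q-1|\le C(1-\ell)$, define $\cE(k,q)$ by
\begin{multline}\label{exp}
\log\cE_t(k,q)=\int_0^tk_s\cdot\dif U_s+\iint\log q\,\dif\tilde N_\lambda\\
-\frac12\int_0^t|k_s|^2\dif s-\iint(q-1-\log q)\lambda^\e\dif\nu_3\dif s .
\end{multline}
This is the stochastic exponential of
$\int k\cdot\dif U+\iint(q-1)\dif\tilde N_\lambda$. The predictable quadratic
variation of that martingale has a bounded time derivative, so $\cE(k,q)$ is a
square integrable martingale by Gronwall's lemma. In particular
$1/\Gamma^\e=\cE(-h^\e,1/\lambda^\e)$ is a martingale, and
$\dif\check\mP^\e=(\Gamma^\e_T)^{-1}\dif\mP$ is a probability measure. As in
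\cite{Q}, the filters $\check\pi^\e_t,\check\pi^0_t$ are defined by
\eqref{def} with $\check Y^\e,\check\mP^\e,\Gamma^0$ in place of
$Y^\e,\mP^\e,\gamma^0$.

\subsection{Comparison of $\check\pi^\e_t$ and $\check\pi^0_t$}

\begin{theorem}\label{fil2}
Under Assumptions \ref{A1}--\ref{A4}, for every bounded continuous $\phi$,
\[
\lim_{\e\to0}\sup_{t\le T}\mE|\check\pi^\e_t(\phi)-\check\pi^0_t(\phi)|=0 .
\]
If $h$ and $\phi$ are also Lipschitz, and
$x\mapsto1-\lambda(t,x,\cdot)\in L^2(\mU_3,\nu_3)$ is Lipschitz uniformly in
$t$, the supremum is at most $C\|\phi\|_{BL}\sqrt{\e\log(1/\e)}$ for
$\e\le1/2$.
\end{theorem}

\begin{proof}
Now put $L_t=\Gamma^0_t/\Gamma^\e_t=\cE_t(h^0-h^\e,\lambda^0/\lambda^\e)$.
Then $\mE L_t=1$. The stochastic integrals in \eqref{exp} are square
integrable with mean zero, and $0\le q-1-\log q\le(q-1)^2/q$. Hence
$\log L_t$ is integrable and
\[
-\mE\log L_t\le\frac12\int_0^T\mE|h^0_s-h^\e_s|^2\dif s
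+\frac1c\int_0^T\!\!\int_{\mU_3}\mE|\lambda^0-\lambda^\e|^2\dif\nu_3\dif s .
\]
By \eqref{cont}, applied to $h$ and to each $\lambda(s,\cdot,u)$, both
integrands tend to zero pointwise. They are bounded by $4\|h\|_\infty^2$ and
$(1-\ell)^2$, so the right side tends to zero. In the Lipschitz case it is at
most $C\e\log(1/\e)$ by Theorem \ref{ave}. Bayes' formula and Lemma \ref{key}
give \eqref{bayes} and \eqref{main} with $\check\pi$ and $\check Y^\e$ in
place of $\pi$ and $Y^\e$, and both assertions follow.
\end{proof}

\begin{remark}
In particular $\check\pi^\e_t(\phi)-\check\pi^0_t(\phi)\to0$ in law, which is
the weak convergence in \cite[Theorem 4.6]{Q}. The filters are also close as
random measures. The bounded Lipschitz distance $d_{BL}$ is a supremum over
countably many $\phi$ with $\|\phi\|_{BL}\le1$, so \eqref{k1} gives
\[
\mE\,d_{BL}(\check\pi^\e_t,\check\pi^0_t)
\le\mE|X^\e_t-X^0_t|+2\,\mE|1-L_t|\longrightarrow0 .
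\]
The same holds for $\pi^\e_t$ and $\pi^0_t$.
\end{remark}

\subsection{The continuity assumptions}

The proofs are now complete. The following example explains why we did not
allow $h$ and $\lambda$ to be merely measurable.

\begin{example}\label{ex}
Let $n=2$, $m=d=1$, $V=(V^1,V^2)$, $U=V^2$, $f_1=f_2=0$, $\sigma_2=1$ and
$(x_0,z_0)=0$. Take $b_2=-z$ or $b_2=-z-z^3$, according to which condition in
\eqref{bad} is to be kept, and let
\[
X^\e_t=\Big(\int_0^t\sin Z^\e_s\,\dif s,\ V^1_t\Big).
\]
The invariant law is symmetric, so $X^0_t=(0,V^1_t)$. By the occupation time
formula, $\sin Z^\e_t\ne0$ for almost every $t$. The zeros of a $C^1$ function
at which its derivative does not vanish are isolated. Hence, almost surely,
the first coordinate of $X^\e_t$ is nonzero for almost every $t$. For
$\theta(x)=1_{\{x_1\ne0\}}\sin x_2$ we thus have $\theta(X^\e_t)=\sin V^1_t$
almost everywhere, while $\theta(X^0_t)=0$. Fix $t>0$, let $\phi(x)=\sin x_2$,
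and put
\[
\kappa=\int_0^t\mE[\sin V^1_t\sin V^1_s]\dif s
=\int_0^te^{-(t-s)/2}\,\mE\sin^2V^1_s\,\dif s>0 .
\]

(i) Take $h=\theta$. Then $\gamma^0=1$, and $V^1,Y^\e$ are independent under
$\mP^\e$ by Girsanov's theorem. So $\pi^0_t(\phi)=0$. On the other hand,
$\mE[\pi^\e_t(\phi)Y^\e_t]=\mE[Y^\e_t\sin V^1_t]=\kappa$. Since
$|\pi^\e_t(\phi)|\le1$ and $\mE|Y^\e_t|^2\le C$, the Cauchy--Schwarz
inequality gives $\mE|\pi^\e_t(\phi)-\pi^0_t(\phi)|\ge\kappa^2/C$ for all
$\e$.

(ii) Take $h=0$, $\mU=\mU_3=\{-1,1\}$ with counting measure, $f_3(s,u)=u$ and
$\lambda=(2+\theta(x))/4$. The compensator in \eqref{obs2} cancels, so
$\check Y^\e$ is a function of $(V^2,N_\lambda)$, as is $\Gamma^0$. Under
$\check\mP^\e$ the measure $N_\lambda$ is Poisson and this pair is independent
of $V^1$. So $\check\pi^0_t(\phi)=0$. Let $J$ count the jumps of $\check Y^\e$
up to time $t$. Compensated jump martingales are orthogonal to Brownian ones,
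so $\mE[\check\pi^\e_t(\phi)J]=\mE[J\sin V^1_t]=\kappa/2$. Since
$\mE J^2\le C$, convergence fails as in (i).

In both cases the differences are bounded, so they do not tend to zero in law
either.
\end{example}

\section{Conclusion}\label{s5}

Under Assumptions \ref{A1} and \ref{A2}, the prediction bound \eqref{lag} and
Doob's inequality give the uniform mean square convergence of the slow part.
With Assumption \ref{A3}, and Assumption \ref{A4} when the observation has
jumps, inequality \eqref{main} turns this into $L^1$ convergence of the
filters in both models. For Lipschitz $h$, $\lambda$ and test functions, it
also gives the rate $\sqrt{\e\log(1/\e)}$.

\end{document}
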